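# When Asynchronous Coarse Q-learning Inherits Global Stability

Claude

*Autonomous unpublished manuscript*

## A Mean fields, earlier work and a Liénard reduction

This paper determines when the global stability of Coarse Q-learning (CQL) survives the passage from synchronous to calendar-time asynchronous updating. The present section sets out the model, places the results and collects the tools. We write JS for the online appendix of Jehiel and Satpathy (2026a).

Let $\mathcal S=\{1,\dots,n\}$, $n\ge2$, be the set of similarity classes. A menu is a nonempty set $\omega\subseteq\mathcal S$. It is drawn with probability $p(\omega)$, and class $s\in\omega$ has expected payoff $\pi_s(\omega)$ there. The pair $(p,\pi)$ is a *tree*. We assume throughout that $p$ has full support. For a sensitivity $\beta\in(0,\infty)$, put

$$\sigma^s_\omega(v):=\frac{e^{\beta v_s}}{\sum_{j\in\omega}e^{\beta v_j}},\qquad \Xi_s:=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega,\qquad g_s:=\frac1{\Xi_s}\sum_{\omega\ni s}p(\omega)\sigma^s_\omega\,\pi_s(\omega).$$

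The *synchronous* and *asynchronous* mean fields are

$$\dot v_s=g_s(v)-v_s, \tag{1}$$

$$\dot v_s=\Xi_s(v)\big(g_s(v)-v_s\big). \tag{2}$$

The first describes learning with inverse-propensity weights, and the second learning with a common calendar-time step size. Their common rest points are the *smooth valuation equilibria* (SVE). At an SVE, the Jacobian of (2) is $\operatorname{diag}(\Xi_s)$ times that of (1).

We have $p(\{s\})\le\Xi_s\le1$, and $g$ takes values in $K:=\prod_s[\min_\omega\pi_s(\omega),\max_\omega\pi_s(\omega)]$. Hence all solutions approach $K$, and all compact invariant sets lie in $K$.

An equilibrium is *globally stable* if it is Lyapunov stable and attracts every solution. It is a *global sink* if its Jacobian is also Hurwitz. It is *linearly unstable* if its Jacobian has an eigenvalue with positive real part.

### A.1 The robustness question

Proposition 3 of JS carries several conclusions from (1) to (2). These are local stability where the Jacobian is Metzler, local stability near strict pure limiting equilibria, instability in a symmetric rock–paper–scissors tree, and global stability in the cooperative regime. JS single out global convergence with two classes as the one result that their proposition leaves uncovered.

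We settle that case and find the exact limits of robustness for every $n$.

- Proposition 1 shows that the two systems agree on global stability for all payoffs **if and only if** $n=2$ and $|p(\{1\})-p(\{2\})|\le\rho^*p(\{1,2\})$, where $\rho^*\approx0.9351$ is an explicit constant.
- Proposition 2 classifies generic two-class trees at high sensitivity. Either every solution of (2) converges, or a unique limit cycle attracts every nonconstant solution. Explicit inequalities decide which.
- Proposition 3 gives the corresponding almost-sure statements for the learning process.

The closest later work uses a third rule, with step sizes indexed by visit counts. For that rule, Jehiel and Satpathy (2026b) show that hyperbolic equilibria have the same local stability as in (1), and they construct cycles with three classes. Satpathy (2026) extends it to Markov decision problems, where discounting can create cycles. These results do not concern (2).

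Unequal update frequencies are known to produce oscillations in two-agent Q-learning (Goll et al., 2025) and in optimistic policy iteration (Chen, 2026). It is also classical that unequal adjustment speeds can destabilize a linear system (Arrow and McManus, 1958). In (2) the speeds and the drift are generated by the same choices, and the questions are global.

### A.2 Chain transitivity and persistence

A nonempty compact invariant set is *internally chain transitive* (ICT) if any two of its points can be joined, inside the set, by arbitrarily long orbit segments and arbitrarily small jumps. Such sets are connected.

A *loop* is either a nonconstant periodic orbit or a finite set of equilibria together with nonconstant orbits joining them cyclically in the direction of the flow. Homoclinic loops are included. We use three facts from Benaïm (1999).

- **(F1)** The limit set of a bounded asymptotic pseudo-trajectory, and in particular of a bounded solution, is ICT (Theorem 5.7).
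- **(F2)** An ICT set that meets the basin of an attractor is contained in the attractor (Corollary 5.4).
- **(F3)** For a planar flow with isolated equilibria, every point of an ICT set is an equilibrium or lies on a loop (Theorem 6.12, due to Benaïm and Hirsch).

**Lemma A.1.** *Let $F^j\to F$ in $C^1$ on compact subsets of $\mathbb R^n$. Suppose that $F$ has a global sink and that every solution of every $F^j$ enters a fixed compact set $Q$. Then, for large $j$, $F^j$ has a global sink, and these sinks converge to that of $F$.*

*Proof.* Choose an inner product, a constant $c>0$ and a closed ball $B$ centered at the sink such that $\langle DF(y)\zeta,\zeta\rangle\le-2c|\zeta|^2$ on $B$. For large $j$, the field $F^j$ points inward on $\partial B$ and satisfies this inequality with $c$ in place of $2c$. Its flow therefore contracts $B$ to an equilibrium with Hurwitz Jacobian, which tends to the center as $j\to\infty$. All $F$-solutions from $Q$ lie in the interior of $B$ at some common time. By continuous dependence, so do the $F^j$-solutions for large $j$. □

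In particular, the payoffs for which an SVE is a global sink of one system and linearly unstable for the other form an open set.

### A.3 Two classes as a Liénard equation

For $n=2$, write

$$p_s:=p(\{s\}),\quad q:=p(\{1,2\}),\quad \rho:=\frac{p_1-p_2}{q},\quad b_s:=\pi_s(\{1,2\}),\quad c_s:=p_s\big(b_s-\pi_s(\{s\})\big).$$

Then $g_s=b_s-c_s/\Xi_s$. With $d:=v_1-v_2$, the propensity $x(d):=\Xi_1=1-\Xi_2$ increases from $x_-:=p_1$ to $x_+:=1-p_2$, and

$$m(d):=2x(d)-1=q\big(\rho+\tanh(\beta d/2)\big).$$

For $0<x<1$ and $d\in\mathbb R$, define

$$\Delta(x):=b_1-b_2-\frac{c_1}{x}+\frac{c_2}{1-x},\qquad \delta:=\Delta(\tfrac12),\qquad R(d):=d-\Delta(x(d)). \tag{3}$$

Thus $g_1-g_2=\Delta(x(d))$. Every triple $(b_1-b_2,c_1,c_2)$ arises from some payoffs. Exchanging the labels changes the signs of $d,m,\rho,\delta$ and replaces $\Delta(x)$ by $-\Delta(1-x)$.

**Lemma A.2.** *Let $n=2$.*

*(i) The SVE correspond to the finitely many zeros of $R$. An SVE is globally stable for (1) if and only if it is unique. At an SVE, the Jacobian of (1) has eigenvalues $-1$ and $-R'$, and that of (2) has determinant $x(1-x)R'$.*

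*(ii) With $U:=b_1+b_2-v_1-v_2$, system (2) reads*

$$2\dot d=\delta-d+mU,\qquad 2\dot U=2(c_1+c_2)-U-m\,(b_1-b_2-d). \tag{4}$$

*(iii) On the region $m>0$, let $z$ be a primitive of $1/m(d)$ and let $w:=\dot z$. Then $(z,w)$ are smooth coordinates, in which*

$$\dot z=w,\quad \dot w=-fw-G,\qquad f:=1-\frac{(d-\delta)m'}{2m},\quad G:=\frac{x(1-x)}{m}\,R. \tag{5}$$

*Proof.* The function $R$ is analytic and $R(d)-d$ is bounded, so $R$ has finitely many zeros. Under (1), $\dot d=-R(d)$, and each $v_s$ solves a stable linear equation forced by a function of $d$. This gives (i).

For (ii), add and subtract the equations $\dot v_s=\Xi_s(b_s-v_s)-c_s$.

For (iii), the first equation of (4) gives $2w=U-(d-\delta)/m$. Differentiating and eliminating $U$ yields

$$\dot w=-fw-\frac{d-\delta+m^2(b_1-b_2-d)-2m(c_1+c_2)}{4m}.$$

The numerator equals $(1-m^2)(d-b_1+b_2)+2c_1(1-m)-2c_2(1+m)=4x(1-x)R$. □

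## B Exact robustness of global stability

Part (i) of Proposition 1 removes the cooperativity assumption from the global result of JS for an explicit range of two-class menu laws, at every sensitivity. Part (ii) shows that no other full-support menu law has this property. Part (iii) shows that, from three classes on, asynchronous updating can also create global stability.

The threshold is

$$\rho^*:=\min_{\tau>0}\frac{2\sinh\tau-\tau}{2(\cosh\tau-1)}. \tag{6}$$

The derivative of this ratio has the sign of $\tau-3\tanh(\tau/2)$. The minimum is therefore attained at the unique positive root $\tau_*\approx2.5757$ of that expression, and $\rho^*=(3+\tau_*^2)/(4\tau_*)\approx0.9351$. Since $1<\tau_*<3$, we have $0<\rho^*<1$.

**Proposition 1.** *Fix $n\ge2$, a full-support menu law $p$ and $\beta\in(0,\infty)$.*

*(i)* ***Robustness up to the threshold:*** *Let $n=2$ and $|\rho|\le\rho^*$. For all payoffs, an SVE is globally stable for (2) if and only if it is globally stable for (1), if and only if it is unique.*

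*(ii)* ***Destabilization for every other menu law:*** *Let $n=2$ and $|\rho|>\rho^*$, or let $n\ge3$. For a nonempty open set of payoffs, (1) has a global sink that is linearly unstable for (2). When $n=2$, the set can be chosen so that every nonconstant solution of (2) has a nonconstant periodic orbit as its limit set.*

*(iii)* ***Stabilization:*** *If $n\ge3$, then for a nonempty open set of payoffs, (2) has a global sink that is linearly unstable for (1). This cannot happen when $n=2$.*

*Proof.* Multiplying payoffs and valuations by $\beta$ reduces all claims to $\beta=1$. By Lemma A.1, one example suffices for each open set. The last assertion of (iii) follows from Lemma A.2(i), because a global sink is the unique SVE.

*Step 1: Proof of (i).* Put $\psi(\tau,r):=2\sinh\tau-2r(\cosh\tau-1)-\tau$. By (6), $\psi(\cdot,r)\ge0$ on $(0,\infty)$ exactly when $r\le\rho^*$. For any $d_1$ and $d_2=d_1+\tau$, let

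$$\rho_1:=-\tanh(d_1/2),\qquad \vartheta:=\frac{\cosh(d_2/2)}{\cosh(d_1/2)}=\cosh(\tau/2)-\rho_1\sinh(\tau/2).$$

The addition formulas give, for any menu law,

$$\frac{m'(d_1)}{m'(d_2)}=\vartheta^2,\qquad \frac{2\big(m(d_2)-m(d_1)\big)}{m'(d_2)}=4\vartheta\sinh(\tau/2)=\tau+\psi(\tau,\rho_1). \tag{7}$$

By Lemma A.2(i), it suffices to show that a unique SVE is globally stable for (2). Let $d^*$ be the unique zero of $R$, so that $R(d)$ has the sign of $d-d^*$. Since $|\rho|<1$, the function $m$ has a zero $d_0$. Relabel so that $d^*\ge d_0$. Then $R(d_0)=d_0-\delta\le0$, and on the line $d=d_0$ equation (4) gives $2\dot d=-R(d_0)$.

Suppose $d^*>d_0$. The line is crossed in one direction only. A periodic orbit must surround the SVE, so it lies in $d>d_0$. In that region, (7) with $d_1=d_0$ and $\rho_1=\rho$ yields

$$\frac{2m}{m'}\,f=\psi(d-d_0,\rho)-R(d_0)>0.$$

The divergence $-f$ of (5) is thus negative. Bendixson's criterion excludes periodic orbits, and the Jacobian at the SVE has negative trace.

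Suppose $d^*=d_0$. The line is then invariant and contains the SVE, so no periodic orbit can surround the SVE. The Jacobian of (4) at the SVE is triangular and has the eigenvalue $-1/2$.

In both cases the determinant is nonnegative, because $R'(d^*)\ge0$. If it is positive, the Jacobian is Hurwitz. If it vanishes, one eigenvalue is zero and the other is negative. An isolated equilibrium of this type in an analytic planar field is an attracting node, a saddle or a saddle-node (Dumortier et al., 2006, Theorem 2.19), with index $1$, $-1$ or $0$ respectively. Here the index is $1$, since the SVE is unique and the field points inward on the boundary of a large box.

The SVE is therefore asymptotically stable in every case. By the Poincaré–Bendixson theorem every limit set contains it, so every solution converges to it.

*Step 2: Proof of (ii) for $n=2$.* Relabel so that $\rho>\rho^*$. Choose $\rho_1\in(\rho^*,\min\{\rho,1\})$ and $\tau>0$ with $\psi(\tau,\rho_1)<0$. Let $d_1,d_2,\vartheta$ be as in (7), and put $x_i:=x(d_i)$.

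We have $m(d_1)=q(\rho-\rho_1)>0$, so $x_1>1/2$. Also $4\vartheta\sinh(\tau/2)<\tau$, which forces $\vartheta<1/2$. Consequently

$$\frac{x_1}{x_2}\cdot\frac{x_2-x_1}{x'(d_1)}=\frac{x_1}{x_2}\cdot\frac{2\sinh(\tau/2)}{\vartheta}>\tau.$$

There is thus a $\chi>0$ for which

$$\Delta(x):=d_1+\frac{x_1(x-x_1)}{x'(d_1)\,x}-\chi\frac{(x-x_1)^2}{x(1-x)}$$

satisfies $\Delta(x_2)=d_2$. This function has the form (3) with $c_1>0>c_2$, so it is concave. By construction, $R(d_1)=R'(d_1)=R(d_2)=0$.

The tangent to $\Delta$ at $x_1$ gives $\delta\le d_1-m(d_1)/m'(d_1)$. Hence, by (7),

$$\frac{2m(d_2)}{m'(d_2)}f(d_2)=\frac{2m(d_2)}{m'(d_2)}-d_2+\delta\le\psi(\tau,\rho_1)+\frac{m(d_1)}{m'(d_1)}\,(2\vartheta^2-1)<0.$$

Next, $R'(d)$ has the sign of

$$\frac{x^2}{x-x_-}+\frac{x^2}{x_+-x}-c_1-c_2\frac{x^2}{(1-x)^2},\qquad x=x(d),$$

which is strictly convex in $x\in(x_-,x_+)$. The derivative $R'$ vanishes at $d_1$ and, by Rolle's theorem, at a point of $(d_1,d_2)$. It is therefore negative between these two zeros and positive outside them. It follows that $R\le0$ on $(-\infty,d_2]$ and $R'>0$ on $[d_2,\infty)$.

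Now add a small positive constant to $\Delta$. The new $R$ has a unique zero $d^*$, close to $d_2$, with $R'(d^*)>0$ and $f(d^*)<0$. This SVE is a global sink of (1) and a source of (2). The Poincaré–Bendixson theorem gives the assertion about limit sets.

*Step 3: A scaling for $n\ge3$.* Label the classes so that $p(\{1\})\ge p(\{2\})$. For $\nu\in\{0,2\}$ and large $N$, use the coordinates

$$v_1=N+y_1,\qquad v_2=-N+y_2,\qquad v_s=\nu N+y_s\quad(s\ge3).$$

Give each class $s\ge3$ the constant payoff $\nu N$. Then $|y_s|$ decreases to zero under either system.

As $N\to\infty$, every $\Xi_s$ converges in $C^1$ on compact sets of $y$ to a positive function. The limits of $\Xi_1$ and $\Xi_2$ are constants satisfying

$$\xi_1\ge p(\{1\})+p(\{1,2\})>p(\{2\})=\xi_2.$$

By full support, any linear combination of the functions $\sigma^s_\omega$, $\omega\ni s$, equals $\Xi_sg_s$ for suitable payoffs of class $s$. These combinations include the constants and $\Xi_s$. For both $s=1$ and $s=2$, they also include

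$$X:=e^{2N}\big(1-\sigma^1_{\{1,2\}}\big)=e^{2N}\sigma^2_{\{1,2\}}=\frac1{e^{y_1-y_2}+e^{-2N}}.$$

The fields constructed below converge in $C^1$ on compact sets as $N\to\infty$. We denote their limits by $N=\infty$.

*Step 4: Proof of (ii) for $n\ge3$.* Take $\nu=0$ and put $Y:=(e^{y_1-y_3}+e^{-N})^{-1}$. Clearing denominators gives

$$e^{3N}\big(1-\sigma^1_{\{1,2\}}-\sigma^1_{\{1,3\}}+\sigma^1_{\{1,2,3\}}\big)=\big(1+\sigma^1_{\{1,2,3\}}\big)XY.$$

Fix $C>(\xi_1+\xi_2)/(\xi_1-\xi_2)$. For each $\varepsilon\in[0,1]$ we can therefore choose payoffs for which (1) reads

$$\dot y_1=C-y_1+\frac{\xi_1}{\Xi_1}X\Big(\varepsilon\big(1+\sigma^1_{\{1,2,3\}}\big)Y-C\Big),\qquad \dot y_2=C-y_2-\frac{\xi_2}{\Xi_2}CX. \tag{8}$$

First let $N=\infty$ and $\varepsilon=0$. Then $\dot y_i=C(1-e^{y_2-y_1})-y_i$ for $i=1,2$, so $y_1-y_2$ decays like $e^{-t}$. The origin is a global sink, and the leading block of its block-diagonal Jacobian is

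$$\begin{pmatrix}C-1&-C\\ C&-C-1\end{pmatrix}.$$

After multiplication by $\operatorname{diag}(\xi_1,\xi_2)$, this block has positive trace. The corresponding asynchronous Jacobian thus has an eigenvalue with positive real part.

Next let $N=\infty$ and $\varepsilon\in(0,1]$. Now $\frac{d}{dt}(y_1-y_2)\ge-(y_1-y_2)$, so $X$ is bounded along each solution and is eventually at most $2$. The inequality $\dot y_1\ge C(1-X)-y_1$ then bounds $y_1$ below, eventually by $-C-1$. This bounds $Y$, and hence all forcing terms in (8). Solutions exist for all positive times and enter a compact set independent of $\varepsilon$. By Lemma A.1 and continuity of eigenvalues, we may fix $\varepsilon>0$ for which both the global sink and its asynchronous instability persist.

Finally let $N$ be finite. Choose $T>0$ with $e^{1-T}\le\varepsilon/(2C)$, and assume $e^{-N}\le\varepsilon/(2C)$. Eventually $y_2\le C+1$ and $|y_s|\le1$ for $s\ge3$. From then on, $y_1\le-T$ implies $\varepsilon Y\ge C$, and so $\dot y_1\ge C+T$. Thus eventually

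$$y_1\ge-T,\qquad X\le e^{C+1+T},\qquad Y\le e^{1+T}.$$

Since $\Xi_s\ge p(\{s\})$, all solutions enter a compact set independent of $N$. A second application of Lemma A.1 gives the required tree for large $N$.

*Step 5: Proof of (iii).* Take $\nu=2$ and put $Z:=e^{3N}\sigma^2_{\{2,3\}}=(e^{y_3-y_2}+e^{-3N})^{-1}$. Let

$$D:=200,\qquad C:=\frac{D+3\xi_2}{1-\xi_2/\xi_1},\qquad k_1:=-\frac C{\xi_1},\qquad k_2:=\frac{D-C}{\xi_2}.$$

Choose payoffs for which (2) reads

$$\dot y_1=\Xi_1(k_1-y_1)+CX,\qquad \dot y_2=\Xi_2(k_2-y_2)+CX-DZ. \tag{9}$$

We first bound the solutions uniformly in $N\in[\log(C/D),\infty]$. For $W\ge|k_1|$, the inequalities $y_1\ge-W$ and $|y_s|\le W$ for $s\ge3$ are preserved in forward time. Suppose they hold, and put $T:=W+\log(C/D)$. Since $X/Z\le\max\{e^{y_3-y_1},e^{-N}\}$,

$$\begin{aligned}\dot y_2&\le\Xi_2(k_2-y_2)&&\text{if }y_1\ge T,\\ \dot y_2-\dot y_1&\le\Xi_2(k_2-y_2)+T-k_1&&\text{if }y_1\le T.\end{aligned}$$

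The function $V:=\max\{y_2-T,\,y_2-y_1\}$ satisfies $V-W\le y_2\le V+T$. Its upper right derivative is therefore at most $-1$ whenever $V$ exceeds a constant that depends on $W$ but not on $N$. This bounds $y_2$ above. It then bounds $X$ and $Z$, and by (9) it bounds $y_1$ and $y_2$.

Choosing $W$ from the initial state shows that solutions exist for all positive times. The choice $W=|k_1|+1$ is eventually valid along every solution, so all solutions enter a compact set independent of $N$.

For $N=\infty$, consider the invariant plane $y_3=\dots=y_n=0$. With $u:=e^{y_2-y_1}$, the dynamics there are

$$\dot y_1=C(u-1)-\xi_1y_1,\qquad \dot y_2=C(u-1)-\xi_2y_2-D(e^{y_2}-1).$$

The divergence is $-\xi_1-\xi_2-De^{y_2}<0$, so there is no periodic orbit. At an equilibrium, $y_1=C(u-1)/\xi_1$ and

$$\xi_2\big(\log u-3(u-1)\big)+Du\,(e^{y_1}-1)=0.$$

We have $C/\xi_1\ge1$, and there are three cases to exclude.

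- If $u>1$, the left side is at least $(D-3)(u-1)>0$.
- If $u\le e^{-3}$, both terms are negative.
- If $e^{-3}<u<1$, then $e^{y_1}-1\le(u-1)/2$, and the left side is at most $(1-u)(3-De^{-3}/2)<0$.

The origin is thus the only equilibrium. Its Jacobian in the plane is

$$J=\begin{pmatrix}-\xi_1-C&C\\-C&C-D-\xi_2\end{pmatrix},$$

with negative trace and determinant $\xi_1\xi_2+\xi_1D+C(D+\xi_2-\xi_1)>0$. The full Jacobian is block triangular and Hurwitz.

By the Poincaré–Bendixson theorem, the origin attracts the whole plane. Every limit set in $\mathbb R^n$ is a nonempty compact invariant subset of that plane, so it contains the origin. Hence the origin is a global sink.

On the other hand, $\operatorname{diag}(\xi_1,\xi_2)^{-1}J$ has trace $1$, so the corresponding synchronous Jacobian has an eigenvalue with positive real part. Lemma A.1 transfers both properties to large finite $N$. □

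## C Convergence and cycling with two classes

The payoffs constructed in Section B depend on $\beta$. We now fix a two-class tree, possibly with several SVE, and let $\beta$ grow.

Call the tree *regular* if $p_1,p_2\ne1/2$ and the zeros of $\Delta$ in $(0,1)$ are simple and differ from $x_-$, $1/2$ and $x_+$. This excludes only a null set of trees. Call it *oscillatory* if, for one of the two labelings,

$$p_1>\tfrac12,\qquad \Delta(\tfrac12)<0<\Delta(p_1),\qquad \Delta(1-p_2)<0. \tag{10}$$

For fixed $p$, these inequalities are linear in the payoffs. Since $x(1-x)\Delta(x)$ is a polynomial of degree at most two, oscillatory trees are regular. They form an open set, which Section E shows to be nonempty.

**Proposition 2.** *For every regular two-class tree there are $\bar\beta<\infty$ and $\eta>0$ such that the following holds for all $\beta\ge\bar\beta$.*

*(i)* ***Convergence:*** *If the tree is not oscillatory, every ICT set of (2) is a single SVE. In particular, every solution converges to an SVE.*

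*(ii)* ***A unique limit cycle:*** *If the tree is oscillatory, it has a unique SVE, which is a global sink of (1) and a source of (2). System (2) has exactly one nonconstant periodic orbit $\Gamma$. This orbit is hyperbolic, attracts every nonconstant solution, and satisfies $\min_\Gamma d<-\eta$ and $\max_\Gamma d>\eta$.*

The proof of (i) rests on the fact that a strongly damped solution cannot overshoot an equilibrium. The invariant triangle used to show this is familiar from the theory of travelling fronts (see, e.g., Hadeler and Rothe, 1975).

**Lemma C.1.** *Consider (5), with $f$ and $G$ viewed as functions of $z$. Let $I$ be the open interval between two distinct points $z_*$ and $z_1$. Suppose that $0<G(z)/(z-z_*)\le\mu^2$ on $I$, where $\mu>0$, and put*

$$T_\pm:=\Big\{(z,w):z\in I,\ 0<\frac{\mp w}{z-z_*}<\mu\Big\}.$$

*If $f>2\mu$ on $I$, solutions starting in $T_+$ tend to $(z_*,0)$ as $t\to\infty$. If $f<-2\mu$ on $I$, solutions starting in $T_-$ tend to $(z_*,0)$ as $t\to-\infty$.*

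*Proof.* By translation, reflection and time reversal, we may assume $z_*=0<z_1$ and $f>2\mu$. The origin is an equilibrium, and $z$ decreases in $T_+$. On the edge $w=0$ we have $\dot w=-G<0$. On the edge $w=-\mu z$ we have $\frac{d}{dt}(w+\mu z)=\mu(f-\mu)z-G>0$. Solutions therefore remain in $T_+$, and $z$ converges to a zero of $G$ in $[0,z_1)$. That zero is $0$, and $|w|\le\mu z$. □

*Proof of Proposition 2.* All limits are taken as $\beta\to\infty$. Put $m_\pm:=2x_\pm-1\ne0$ and $\lambda_\pm:=x_\pm(1-x_\pm)<1/4$.

*Step 1: The equilibria at high sensitivity.* Fix any $\varepsilon>0$. Uniformly on $\pm d\ge\varepsilon$, we have $x\to x_\pm$ and $(1+|d|)m'\to0$. If $m_\pm>0$, it follows that

$$R'\to1,\qquad f\to1,\qquad \frac{dG}{dz}\to\lambda_\pm\qquad\text{uniformly on }\pm d\ge\varepsilon. \tag{11}$$

Because $\Delta(x_\pm)\ne0$, there are constants $L_0,\varepsilon_0>0$ such that $|\Delta(x(d))|\ge\varepsilon_0$ whenever $|\beta d|\ge L_0$. Each zero $e$ of $R$ is thus either *inner*, meaning $|\beta e|\le L_0$, or *outer*, meaning $|e|\ge\varepsilon_0$.

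Consider zeros in the region $m>0$, with $\beta$ large. An outer zero of sign $\pm$ can occur there only if $m_\pm>0$, and then it is a sink by (11).

For inner zeros, along a subsequence, $x(e)$ converges to some $r\in(x_-,x_+)$ with $\Delta(r)=0$. Regularity gives $r>1/2$ and $\Delta'(r)\ne0$. Since $x'(e)$ is of order $\beta$, the derivative $R'(e)$ has the sign of $-\Delta'(r)$. If $\delta<0$, then also $f(e)\to-\infty$. In that case an inner zero is a source when $\Delta'(r)<0$ and a saddle when $\Delta'(r)>0$.

*Step 2: Proof of (i).* By (F3) and the finiteness of the set of SVE, it suffices to exclude loops. Suppose that a loop $\mathcal C$ exists for each $\beta$ in a sequence tending to infinity. We pass to subsequences when needed.

If $m$ has a zero $d_0$, then $d_0\to0$. On the line $d=d_0$, the quantity $2\dot d=\delta-d_0$ is a nonzero constant, so $\mathcal C$ misses that line. After relabeling, $m>0$ on $\mathcal C$, and hence $m_+>0$.

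Suppose $\delta>0$. In the region $m>0$ we have $f\ge1$ for $d\le\delta$, while (11) gives $f>0$ for $d\ge\delta$. The energy $w^2/2+\int G\,dz$ has derivative $-fw^2$. It decreases strictly along nonconstant orbits, which rules out a loop.

Suppose now that $\delta<0$. A loop contains no sink or source. By Step 1, every equilibrium on $\mathcal C$ is therefore a saddle, with $R'<0$.

Let $\underline d<\overline d$ be the extreme values of $d$ on $\mathcal C$. They are attained where $w=0$. Each of the two extreme points is either a saddle or a turning point with $\ddot z=-G\ne0$. In both cases, $R<0$ just to the right of $\underline d$ and $R>0$ just to the left of $\overline d$.

Let $\underline e\le\overline e$ be the smallest and largest zeros of $R$ in $(\underline d,\overline d)$. Both have $R'>0$, so the corresponding equilibria do not lie on $\mathcal C$.

The loop arrives at and departs from each extreme point, in finite or infinite time. Arbitrarily near that point, it thus contains points with $w>0$ and points with $w<0$, and $d$ is not extreme at those points. Take $(z_*,z_1)$ to be $(z(\underline e),z(\underline d))$ or $(z(\overline e),z(\overline d))$. Then $\mathcal C$ meets both triangles of Lemma C.1, for every $\mu>0$.

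Since $\mathcal C$ is closed, invariant and misses $(z_*,0)$, *the hypotheses of Lemma C.1 must fail on both $(\underline d,\underline e)$ and $(\overline e,\overline d)$*. We show that they hold on at least one. The positivity of $G/(z-z_*)$ holds on both by construction.

If $\overline e$ is outer and positive, (11) verifies the hypotheses on $(\overline e,\overline d)$, with any fixed $\mu$ such that $\lambda_+<\mu^2<1/4$. If $\underline e$ is outer and negative, the same argument applies on $(\underline d,\underline e)$, using $\lambda_-$.

In the remaining case $\underline e$ is inner, because $\underline e\le\overline e$. Then $x(\underline e)\to r\in(x_-,x_+)$ with $r>1/2$ and $\Delta'(r)<0$. The polynomial $x(1-x)\Delta(x)$ has degree at most two and is negative at $1/2$. It therefore has a second zero $r'\in(1/2,r)$, and $\Delta$ is positive exactly on $(r',r)$. In particular, $\Delta(x_+)<0$.

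If $p_1$ belonged to $(r',r)$, the tree would be oscillatory. Since $p_1<r$, regularity leaves only $p_1<r'$. Fix $\hat x\in(\max\{p_1,1/2\},r')$ and define $\hat d$ by $x(\hat d)=\hat x$. Then $\hat d<\underline e$ and $R(\hat d)\to-\Delta(\hat x)>0$. As $R<0$ on $(\underline d,\underline e)$, we obtain $\hat d\le\underline d$.

On $[\hat d,\underline e]$, the quantity $|\beta d|$ is bounded, $m\ge2\hat x-1>0$, and $d-\delta\to|\delta|$. There are thus constants $c,c'>0$ such that $f\le-c\beta$ and $|dG/dz|\le c'\beta$ on this interval. For large $\beta$, the hypotheses of Lemma C.1 hold on $(\underline d,\underline e)$ with $\mu=\sqrt{c'\beta}$. This contradiction proves (i).

*Step 3: Existence of a cycle in (ii).* Use the labeling in (10). Now $m>m_->0$, so (5) holds on the whole plane.

The function $\Delta$ has exactly one zero $r$ in $(x_-,x_+)$, and $\Delta'(r)<0$. Since $\Delta(x_+)<0<\Delta(x_-)$, there are no outer zeros for large $\beta$. By Step 1 every zero of $R$ has $R'>0$, so there is exactly one, say $d^*$. It satisfies $|\beta d^*|\le L_0$ and $x(d^*)\to r$.

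This SVE is a global sink of (1) and a source of (2). By the Poincaré–Bendixson theorem, the limit set of every other solution of (2) is a nonconstant periodic orbit.

*Step 4: A Dulac function.* Normalize $z(d^*)=0$ and put

$$P:=\int_0^zG\,dz\ge0,\qquad \Phi:=\int_0^zf\,dz=\frac z2+\frac{d-\delta}{2m}-\frac{d^*-\delta}{2m(d^*)}.$$

The constants

$$G_\pm:=-\frac{\lambda_\pm\Delta(x_\pm)}{m_\pm},\qquad h_\pm:=\frac{|\delta|}2\Big(\frac1{2r-1}-\frac1{m_\pm}\Big)$$

have the signs of their subscripts. Hence $\kappa:=\frac13\min\{G_+h_+,G_-h_-\}$ is positive.

We use a Dulac function in the manner of Cherkas (1997). Apart from the constant $\kappa$, its form is the one in Gasull and Giacomini (2021, proof of Theorem 3.4). For $\Psi:=w^2+\Phi w+2P-\kappa$, differentiation along (5) gives

$$\dot\Psi+f\Psi=M,\qquad M:=f\,(2P-\kappa)-\Phi G. \tag{12}$$

Let $D_0$ bound $|d|$ on $K$. We claim that $M>0$ on $|d|\le D_0$ for all large $\beta$.

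Choose $L>L_0$ large and $\eta\in(0,|\delta|)$ small so that, for all large $\beta$,

$$2P<\kappa\ \text{ on }|d|\le\eta,\qquad -\Phi G\ge2\kappa\ \text{ on }L/\beta\le|d|\le\eta.$$

The first requirement can be met because $|z|\le(|d|+|d^*|)/m_-$ and $G$ is bounded on bounded $d$-intervals, uniformly in $\beta$. The second can be met because, on $L/\beta\le\pm d\le\eta$, the pair $(\Phi,G)$ is as close as desired to $(-h_\pm,G_\pm)$ once $L$, $1/\eta$ and $\beta$ are large. We now treat three ranges.

- On $|d|\le L/\beta$ we have $f<0$ for large $\beta$. Thus $\Phi$ decreases through zero at $d^*$, whereas $G$ has the sign of $d-d^*$. Hence $-\Phi G\ge0$ and $f\,(2P-\kappa)>0$, so $M>0$.
- On $L/\beta\le|d|\le\eta$ we have $d>\delta$, so $f\le1$. Hence $f\,(2P-\kappa)\ge2P-\kappa\ge-\kappa$, and $M\ge\kappa$.
- On $\eta\le\pm d\le D_0$, put $\zeta:=d/m_\pm$. The following limits are uniform:
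$$f\to1,\qquad G\to G_\pm+\lambda_\pm\zeta,\qquad \Phi\to\zeta-h_\pm,\qquad 2P\to2G_\pm\zeta+\lambda_\pm\zeta^2.$$
Therefore $M\to G_\pm h_\pm-\kappa+(G_\pm+\lambda_\pm h_\pm)\zeta\ge2\kappa$.

This proves the claim.

*Step 5: Uniqueness and amplitude.* Let $\Gamma$ be any nonconstant periodic orbit. It lies in $K$, so $M>0$ on $\Gamma$ and in its interior. By (12), $\dot\Psi>0$ wherever $\Psi$ vanishes on $\Gamma$. Periodicity then forces $\Psi$ to have a strict constant sign on $\Gamma$.

Suppose the sign is negative. Since $\Psi$ is convex in $w$, it is also negative in the interior of $\Gamma$. There the field (5) divided by $\Psi$ has divergence $-M/\Psi^2<0$. This contradicts Green's theorem, because the field is tangent to $\Gamma$.

Thus $\Psi>0$ on $\Gamma$, and (12) gives

$$\oint_\Gamma(-f)\,dt=-\oint_\Gamma\frac M\Psi\,dt<0.$$

Since $-f$ is the divergence of (5), every periodic orbit is hyperbolic and attracting.

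Two distinct periodic orbits would both surround the SVE, and would bound a compact invariant annulus without equilibria. Take a nonperiodic point of that annulus. Its backward limit set is a periodic orbit, which cannot be attracting. Hence $\Gamma$ is unique, and by Step 3 it attracts every nonconstant solution.

Finally, at the extreme values of $d$ on $\Gamma$ we have $w=0$, so $2P-\kappa=\Psi>0$ and $|d|>\eta$. These extremes lie on opposite sides of $d^*\in(-\eta,\eta)$. □

The rock–paper–scissors cycle in Proposition 4 of JS uses three classes. Proposition 2 shows that two suffice in calendar time. Moreover, since $\eta$ does not depend on $\beta$, choice in the binary menu swings between nearly pure choices of the two classes.

## D Consequences for the stochastic recursion

In period $k$, a menu $\omega_k$ is drawn independently from $p$, and a class $s_k$ is chosen with probabilities $\sigma^s_{\omega_k}(\mathbf v_k)$. Given the past, the menu and the choice, the reward $r_k$ has mean $\pi_{s_k}(\omega_k)$. The calendar-time recursion is

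$$\mathbf v_{k+1}=\mathbf v_k+\alpha_k\,\mathbf e_{s_k}\big(r_k-v_k(s_k)\big),\qquad \alpha_k=(k+1)^{-\theta},\quad \tfrac12<\theta\le1. \tag{13}$$

We assume uniformly bounded rewards. The iterates are then bounded, and no projection is needed. As in JS, we also assume that no class has the same expected payoff in all its menus. This holds on an open dense set of payoffs.

**Proposition 3.** *From every initial valuation, the following statements hold almost surely.*

*(i) The sequence (13) converges to an SVE in the settings of Proposition 1(i) with a unique SVE, Proposition 1(iii) and Proposition 2(i).*

*(ii) It does not converge for the trees of Proposition 1(ii).*

*(iii) Its limit set is exactly $\Gamma$ in the setting of Proposition 2(ii).*

*Proof.* Write the increment as $\alpha_k(F(\mathbf v_k)+\zeta_{k+1})$, where $F$ is the field (2) and $\zeta_{k+1}$ is a bounded martingale difference. Since $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, the interpolated process is almost surely an asymptotic pseudo-trajectory of (2) (Benaïm, 1999, Propositions 4.1 and 4.2). Its limit set is ICT by (F1). Part (i) follows from (F2) and Proposition 2(i).

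For the other parts we use Theorem 1 of Pemantle (1990). For these step sizes, a $C^2$ field and bounded noise, it states that convergence to a linearly unstable equilibrium has probability zero under one further condition. Near that equilibrium, $\mathbb E_k[(\mathbf u\cdot\zeta_{k+1})^+]$ must be bounded away from zero over unit vectors $\mathbf u$, where $\mathbb E_k$ conditions on the past.

Conditioning on the chosen class, and then on the menu, gives

$$\mathbb E_k\big[(\mathbf u\cdot\zeta_{k+1})^2\big]\ge\sum_su_s^2\sum_{\omega\ni s}p(\omega)\,\sigma^s_\omega(\mathbf v_k)\big(\pi_s(\omega)-g_s(\mathbf v_k)\big)^2.$$

Every inner sum is bounded away from zero on compact sets. A centered variable $Y$ with $|Y|\le B$ satisfies $\mathbb E\,Y^+\ge\mathbb E\,Y^2/(2B)$, so Pemantle's condition holds.

In (ii), a limit would have to be the unique SVE, which is now excluded. In (iii), the limit set cannot consist of the SVE alone, so it meets the basin of $\Gamma$. By (F2) it is a nonempty invariant subset of $\Gamma$, and hence equals $\Gamma$. □

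In cases (ii) and (iii) the SVE is a global sink of (1). By Proposition 2 of JS, the inverse-propensity recursion is an asymptotic pseudo-trajectory of (1), so it converges almost surely. In these trees the step-size rule alone decides whether learning settles.

## E Example: A two-class cycle

Let $p_1=0.7$, $p_2=0.1$ and $q=0.2$. Class 1 pays $2$ alone and $6$ in the binary menu. Class 2 pays $5$ alone and $0$ in the binary menu. Then

$$\Delta(x)=6-\frac{2.8}x-\frac{0.5}{1-x},\qquad \Delta(\tfrac12)=-\tfrac35,\quad \Delta(0.7)=\tfrac13,\quad \Delta(0.9)=-\tfrac{19}9,$$

so the tree is oscillatory. The only zero of $\Delta$ in $(0.7,0.9)$ is $0.8=x(0)$. Thus $R(d)$ has the sign of $d$, and $(5/2,5/2)$ is globally stable for (1) at every $\beta$. The Jacobian of (2) there is

$$\begin{pmatrix}-0.8+0.175\beta&-0.175\beta\\0.125\beta&-0.2-0.125\beta\end{pmatrix},$$

with trace $\beta/20-1$ and determinant $0.16+0.065\beta$. For every $\beta>20$, all nonconstant asynchronous solutions therefore approach periodic orbits. For large $\beta$ they all approach the same one.

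When class 1 leads, it collects the payoff $6$ in the binary menu, which reinforces its lead. Class 2 is then assessed almost only through its singleton payoff $5$, and its valuation rises to catch up. Under (1), this correction is fast enough to close the gap without overshooting. Under (2), class 2 is updated only a quarter as often as class 1 at the SVE, and it catches up only after both valuations have risen too far. The ranking then reverses, class 2 collects the payoff $0$, and both valuations fall until class 1 leads again.
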